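\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\setlist{noitemsep,topsep=2pt}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\X}{\mathcal X}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{Set-valued Explanations that Provide Recourse\\ Can be Robust, but Cannot Always be Small}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An explanation provides recourse if it tells a user how to change their features to obtain a better decision, and it is robust if it depends continuously on those features. Fokkema, de Heide and van Erven showed that a single attribution vector cannot always have both properties, and suggested reporting a set of attributions instead. We determine when this works and how large the sets must be. If the directions that help a user always form a connected set, then in dimension $d$ there is a robust explanation with at most $2\lfloor d/2\rfloor+1$ attributions. This number is optimal for every $d$. The proof rests on a new no-retraction theorem for maps whose values are finite sets. Without connectedness, we characterize exactly which models admit a robust set-valued explanation. The characterization holds in every dimension, allows the user to change any number of features, and is decidable for ReLU networks. Finally, we consider sets of counterfactuals whose cost is within a constant factor of optimal. These can be Lipschitz continuous exactly when accepted points are joined by accepted paths with bounded detour. Up to polynomial factors in $d$, the worst-case number of counterfactuals needed for a Lipschitz constant $L$ is $\exp(\Theta(d/L))$.
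\end{abstract}

\section{Introduction}

A person who is turned down by an automated decision system will usually want to know what to do next. Explanations that answer this question are said to provide \emph{recourse}: given a model $f$ and the user's features $x\in\R^d$, they propose a change that is within the user's reach and leads to a better decision. One would also like people in nearly the same situation to receive nearly the same advice. \citet{fokkema} proved that these goals conflict. There are continuous models for which no continuous attribution $\varphi_f(x)\in\R^d$ always points in a helpful direction. They characterized these models for users who can change only one feature, and left the case of several features open.

\paragraph{Set-valued Explanations}
The conflict arises when an explanation has to switch between different pieces of advice. \citet{fokkema} therefore suggested reporting a set of directions, and asking that this set vary continuously. Reporting several options is already common for counterfactual explanations \citep{mothilal}, and \citet{leofante} developed it as a means to obtain robustness. The proposal raises two questions. For which models does it work? And how many options does the user have to read?

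\paragraph{Robustness for Sets}
We use the Hausdorff distance, which is one of the choices suggested by \citet{fokkema}. Two compact sets are at Hausdorff distance at most $r$ if every point of either set is within distance $r$ of the other set.

\begin{defn}
A \emph{set-valued explanation} $S$ assigns a non-empty compact set $S(x)\subseteq\R^d$ to every input $x$. It is \emph{robust} if it is continuous in the Hausdorff distance. Its \emph{size} is $\sup_x|S(x)|$.
\end{defn}

Thus options may move, split and merge as $x$ changes, but a new option cannot appear far from all the previous ones.

\paragraph{Main Contributions}
Let
\[
  \kappa(d)=2\lfloor d/2\rfloor+1
\]
be the smallest odd number that is at least $d$. Our main result, Theorem~\ref{thm:main} in Section~\ref{sec:main}, is the following.
\begin{center}
\begin{minipage}{0.9\textwidth}\centering\itshape
Whenever each user's helpful directions form a connected set, robust recourse can be provided with $\kappa(d)$ attributions. In every dimension there is such a problem for which fewer attributions do not suffice.
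\end{minipage}
\end{center}
The upper bound holds for every continuous utility function and needs no convexity. It is attained by the classifier that rejects a ball, with a suitable set of allowed directions, and by arbitrarily small perturbations of this classifier without any constraints. Section~\ref{sec:discussion} discusses the consequences.

In Section~\ref{sec:char} we drop connectedness and characterize the models that admit a robust set-valued explanation. This solves the set-valued version of the characterization problem for any number of changeable features. The criterion only involves the connected components of the sets of helpful directions, and it is decidable for semialgebraic models.

Section~\ref{sec:cf} treats explanations that report the counterfactuals themselves. We characterize the classifiers for which these can be Lipschitz continuous, and determine the trade-off between the Lipschitz constant and the size. Continuity again takes $\kappa(d)$ counterfactuals in the worst case, but a Lipschitz constant independent of $d$ takes exponentially many.

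\subsection{Related Work}

\paragraph{Robust Recourse}
The positive results of \citet{fokkema} for multiple features assume unique projections, as guaranteed by a convex accepted region. The input stability result of \citet{turbal} also uses projection onto a convex set. \citet{leofante} define Lipschitz robustness for sets, using a distance within a factor of two of the Hausdorff distance. They prove a weaker property for the set of all nearly optimal counterfactuals, which is generally infinite, and study finite subsets empirically. We are not aware of earlier bounds on the size that a robust set must have.

\paragraph{Continuous Selections}
Single-valued selection theorems on $d$-dimensional domains assume that homotopy groups of the values vanish up to dimension $d-1$ \citep{michael}. Continuous compact-valued selections under connectedness assumptions were studied by \citet{nepomnyashchii}. Our constructions use the skeleton-by-skeleton method of this literature. What we add is the optimal finite size, and a necessary and sufficient condition for disconnected values.

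\paragraph{Spaces of Finite Sets}
The planar case of our topological theorem is classical: it follows from the description of the spaces of at most two and at most three points on a circle \citep{bott}. \citet{tuffley03,tuffley04} found cell structures, homology groups and connectivity bounds for finite subsets of graphs, on which we rely. His connectivity bound directly gives an upper bound of $d+1$. The exact value $\kappa(d)$ comes from a symmetry of the cellular chain complex, which yields both the lower bound for even $d$ and the improvement for odd $d$.

\paragraph{Covers and Lipschitz Extension}
The Lipschitz upper bound combines a random covering in the style of \citet{erdos} with a Whitney-type construction, as in \citet{lang}. The lower bound adapts the use of the Brunn--Minkowski inequality for partitions by \citet{vanderwoude}.

\section{Recourse Sensitivity for Sets}\label{sec:setting}

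\paragraph{Setting}
Inputs lie in an open set $\X\subseteq\R^d$. The model enters through a continuous utility function $u_f\colon\X\times\X\to\R$, where $u_f(x,y)$ is the value of moving from $x$ to $y$. The user has a target utility $\tau$ and can move a Euclidean distance of at most $\delta>0$. By \emph{classification} we mean the choice $u_f(x,y)=f(y)$ and $\tau=0$.

Constraints are described by a compact, locally path-connected set $\Omega$ of unit vectors, in whose directions the user is allowed to move. The whole sphere gives the unconstrained case. The unit vectors with at most $m$ non-zero coordinates describe a user who can change $m$ features.

\paragraph{Recourse Sensitivity}
The helpful directions at $x$, and the users who need and can obtain recourse, are
\begin{align*}
 D(x)&=\{v\in\Omega\mid x+tv\in\X\text{ and }u_f(x,x+tv)>\tau\text{ for some }0<t\le\delta\},\\
 N&=\{x\in\X\mid u_f(x,x)<\tau\text{ and }D(x)\neq\varnothing\}.
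\end{align*}
The set $\{(x,v)\mid v\in D(x)\}$ is open in $\X\times\Omega$. It follows that $N$ is open, that the components of $D(x)$ are path-connected, and that
\begin{equation}\label{eq:tube}
 \text{a compact subset of $D(x_0)$ is contained in $D(x)$ for all $x$ near $x_0$.}
\end{equation}

\begin{defn}
A set-valued explanation $S$ is \emph{recourse sensitive} if, for all $x\in N$, every element of $S(x)$ is a positive multiple of a direction in $D(x)$.
\end{defn}

\begin{remark}[Scaling and Borderline Users]\label{rem:scale}
It is enough to study sets of unit vectors defined on $N$. Normalizing a robust, recourse sensitive explanation preserves continuity on $N$. Conversely, multiplying by $\min\{1,\dist(x,\R^d\setminus N)\}$ gives a robust explanation on all of $\X$ that equals $\{0\}$ outside $N$. Users who are already satisfied are then told to do nothing. Every reported attribution meets the definition of \citet{fokkema}, except at unsatisfied users whose best attainable utility is exactly $\tau$. We make no demands for these borderline users, so our lower bounds also hold under the original definition.
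\end{remark}

\subsection{Circle Example}\label{sec:circle}

Consider unconstrained classification in the plane with $f(x)=\|x\|-1$ and $1<\delta<2$. No single attribution is robust and recourse sensitive here \citep{fokkema}, and two do not suffice either. For $\|x\|$ close to $1$, the direction $-x/\|x\|$ is not helpful. All reported directions can therefore be rotated continuously to $x/\|x\|$. The sets of at most two directions form a M\"obius band, and $x\mapsto\{x/\|x\|\}$ goes once around its boundary. This loop cannot be contracted, so it does not extend over the disc.

The sets of at most three directions form a three-dimensional sphere \citep{bott}, in which every loop can be contracted. The next section shows that three attributions indeed suffice.

\section{The Size Needed for Recourse with Robustness}\label{sec:main}

We first state the main result, then give two examples, and then describe the idea of the proof. Full proofs are in Appendices~\ref{app:simplex} and~\ref{app:main}.

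\subsection{Main Result}

\begin{theorem}\label{thm:main}
Let $d\ge2$.
\begin{enumerate}[label=(\alph*)]
\item If $D(x)$ is connected for every $x\in N$, then there is a robust, recourse sensitive explanation of size at most $\kappa(d)$.
\item For classification on $\R^d$ with $f(x)=\|x\|-1$, there are $\Omega$ and $\delta$ such that $D(x)$ is connected for every $x\in N$, and every robust, recourse sensitive explanation has size at least $\kappa(d)$.
\item For unconstrained classification on $\R^d$, there are continuous models arbitrarily close to $\|x\|-1$ in the supremum norm for which, with a suitable $\delta$, the smallest size of a robust, recourse sensitive explanation is exactly $\kappa(d)$.
\end{enumerate}
\end{theorem}

Part (a) also holds for $d=1$, where it is trivially optimal. The examples in (b) and (c) have no borderline users.

\subsection{Analytical Examples}

\begin{example}[Ball Classifier]
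In the circle example, $D(x)$ is an arc or the whole circle, so the smallest size is $\kappa(2)=3$. Three attributions also suffice for the unconstrained ball in any dimension when $\delta>1$, because the planar explanation can be applied to the first two features. Part (c) therefore shows that an arbitrarily small change to a model can raise the required size from at most $3$ to $\kappa(d)$.
\end{example}

\begin{example}[Quadratic Score with Two-feature Changes]
Let $f(x)=\|x\|^2$, $u_f(x,y)=f(y)-f(x)$ and $\tau=\delta^2$, and allow the user to change two features. Then $N=\R^d\setminus\{0\}$ and $D(x)=\{v\in\Omega\mid\ip xv>0\}$. Every helpful direction can be rotated within $D(x)$ to a vector $\operatorname{sign}(x_i)e_i$ with $x_i\ne0$, and any two of these vectors are joined by a helpful quarter circle. So $\kappa(d)$ attributions suffice.

For $x$ in the simplex spanned by $e_1,\dots,e_d$, send $v\in D(x)$ to the point of that simplex with coordinates proportional to $x_i|v_i|$. Theorem~\ref{thm:simplex} below then shows that $\kappa(d-1)$ attributions are necessary. For odd $d\ge3$, the smallest size is therefore exactly $d$.
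\end{example}

\subsection{Proof Idea for Theorem~\ref{thm:main}}

Triangulate $N$ finely. Give each vertex a helpful direction, and each edge a path of helpful directions between those of its endpoints. A user inside a simplex can then borrow the advice at any point on the edges of that simplex. We have to choose a few such points, continuously in the user.

Write $\exp_kG$ for the space of non-empty subsets of $G$ with at most $k$ points, and $\sigma^{(1)}$ for the union of the vertices and edges of a simplex or complex $\sigma$. For a simplicial complex $\Sigma$, call a continuous map $F\colon\Sigma\to\exp_k\Sigma^{(1)}$ \emph{face-preserving} if $F(x)\subseteq\sigma^{(1)}$ whenever $x$ lies in a simplex $\sigma$.

\begin{theorem}\label{thm:simplex}
Let $d\ge1$. Every locally finite simplicial complex of dimension at most $d$ has a face-preserving map with $k=\kappa(d)$. The $d$-dimensional simplex has no face-preserving map with $k<\kappa(d)$.
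\end{theorem}

For $d=2$ and $k=1$, this contains the fact that a triangle does not retract onto its boundary. In general, a degree argument shows that $k\ge d$. To decide whether $k=d$ is possible, we use an algebraic symmetry that exchanges the presence and the absence of each vertex in a set. When $k=d$, this symmetry multiplies the degree by $(-1)^{d+1}$, which gives a contradiction for even $d$. For odd $d$, it shows that twice the obstruction to constructing $F$ is zero. The obstruction lies in a torsion-free group, so it vanishes.

\section{Discussion}\label{sec:discussion}

\paragraph{Is a Short List of Options Enough?}
No length chosen independently of the dimension is enough. For instance, a method that reports at most five helpful directions must be discontinuous for some classifier with six features, even though a robust explanation with seven directions exists for that classifier. This does not depend on how the options are computed or diversified. In the examples of Theorem~\ref{thm:main}, a robust method gives at least $\kappa(d)$ options to an open set of users, because distinct options stay distinct under small changes of the input.

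\paragraph{Do Sets Always Help?}
They do not. Take $d=1$, $f(x)=x^2$, $u_f(x,y)=f(y)-f(x)$ and $0<\tau<\delta^2$. All users lie in $N$, and a continuous set of directions in $\{-1,1\}$ is constant. But users far to the left can only go left, and users far to the right can only go right. Sets can resolve a conflict between options that are joined by a path of helpful options, but they do not allow a jump to a separate option. The next section shows that this is the only obstacle.

\section{Multiple Feature Recourse Sensitivity: Exact Characterization}\label{sec:char}

We now allow the helpful directions to be disconnected. The proofs for this section are in Appendix~\ref{app:char}.

\begin{defn}
A \emph{coherent cover} consists of open sets $V_i$ with union $N$, and non-empty finite sets $B_i\subseteq\Omega$, such that
\begin{enumerate}
\item $B_i\subseteq D(x)$ for all $x\in V_i$;
\item $B_i$ and $B_j$ meet the same components of $D(x)$ for all $x\in V_i\cap V_j$.
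\end{enumerate}
Its \emph{width} is $\sup_i|B_i|$.
\end{defn}

Each region thus has a fixed list of directions. Where two regions overlap, each direction on one list can be moved to a direction on the other list while remaining helpful. These motions need not be compatible with each other.

\begin{theorem}\label{thm:char}
A robust, recourse sensitive set-valued explanation exists if and only if a coherent cover exists. More precisely:
\begin{enumerate}[label=(\alph*)]
\item Every such explanation yields a coherent cover. If its directions meet at most $c$ components of $D(x)$ for each $x\in N$, the cover has width at most $c$.
\item Every coherent cover yields such an explanation with finite values. If the cover has width $c<\infty$, the explanation has size at most $d+c$. If $c=1$, it has size at most $\kappa(d)$.
\end{enumerate}
\end{theorem}

In particular, infinite sets are never needed. If no user has more than $c$ components of helpful directions, then either $d+c$ attributions suffice or no set-valued explanation works.

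\paragraph{Single Features}
If only one feature can be changed, then $\Omega$ is finite and coherence forces $B_i=B_j$ on overlaps. Taking the first element of each list, in a fixed order on $\Omega$, gives a single robust attribution. Sets therefore give no advantage in this case.

\paragraph{Checking the Condition}
Although the definition ranges over all open covers, it reduces to a finite check for models described by polynomial inequalities.

\begin{theorem}\label{thm:decide}
Suppose that $\X$, $\Omega$ and the graph of $u_f$ are given as semialgebraic sets with rational coefficients, and that $\delta$ and $\tau$ are rational. Then it is decidable whether a robust, recourse sensitive set-valued explanation exists.
\end{theorem}

This includes classification by ReLU networks with rational weights, with any limit on the number of changed features.

\section{Counterfactual Explanations and Lipschitz Robustness}\label{sec:cf}

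A counterfactual tells the user where to end up, and not just in which direction to move. Consider unconstrained classification on $\R^d$, with a non-empty closed accepted region $U=\{f\ge0\}$. Let $\rho(x)=\dist(x,U)$ be the cost of the cheapest recourse. A \emph{counterfactual method} assigns a non-empty compact set $Q(x)\subseteq U$ to each $x$, so that $Q(x)-x$ is a set of attributions. It has \emph{cost factor} $\alpha\ge1$ if
\[
 \|y-x\|\le\alpha\rho(x)\qquad\text{for all $x$ and all $y\in Q(x)$.}
\]
This requirement replaces the fixed budget $\delta$. Robustness, size and Lipschitz constants refer to $Q$ and the Hausdorff distance.

As in metric geometry, $U$ is called \emph{$q$-quasiconvex}, for $q\ge1$, if any $y,y'\in U$ are joined by a path in $U$ of length at most $q\|y-y'\|$. It is \emph{quasiconvex} if this holds for some $q$. Such regions may have holes; the complement of an open ball in dimension $d\ge2$ is an example. The proofs for this section are in Appendix~\ref{app:cf}.

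\begin{theorem}\label{thm:cf}
\begin{enumerate}[label=(\alph*)]
\item A Lipschitz counterfactual method with a finite cost factor exists if and only if $U$ is quasiconvex.
\item Every $q$-quasiconvex $U$ has a robust counterfactual method of size at most $\kappa(d)$ with cost factor $9q$.
\item For every $d$ there is a quasiconvex $U$ for which every robust counterfactual method with a finite cost factor has size at least $\kappa(d)$.
\end{enumerate}
\end{theorem}

So the threshold $\kappa(d)$ persists however much extra cost we allow. Controlling the Lipschitz constant requires much larger sets.

\begin{theorem}\label{thm:lip}
There is an absolute constant $K$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item For every $q$-quasiconvex $U\subseteq\R^d$ and every $1\le t\le d$, there is a counterfactual method with cost factor $39q$, Lipschitz constant at most $Kqt$, and size at most $Kd^3e^{6d/t}$.
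\item For every $d\ge3$ there is a $K$-quasiconvex $U\subseteq\R^d$ for which every $L$-Lipschitz counterfactual method with cost factor $\alpha$ has size at least
\[
 \frac12\Big(1+\frac1{K\alpha L}\Big)^{\lfloor(d-1)/2\rfloor}.
\]
\end{enumerate}
\end{theorem}

Fix constants $q\ge K$ and $\alpha\ge39q$. For $L\ge Kq$, the worst-case size is then $\exp(\Theta(d/L))$, up to a polynomial factor in $d$. In particular, the best Lipschitz constant that sets of polynomial size can guarantee is of order $d/\log d$.

\section{Conclusion}

Reporting sets makes recourse compatible with robustness exactly when a coherent cover exists. For connected options, the number of attributions needed in the worst case is the smallest odd number that is at least the dimension. For counterfactuals, a dimension-free Lipschitz constant is attainable on quasiconvex regions, but may require exponentially many options.

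Several questions remain. We do not know whether $d+c$ is optimal for widths $c\ge2$, and we have not characterized robustness when the borderline users of Remark~\ref{rem:scale} must also be served. Our upper bounds prove existence and are not efficient algorithms. Our lower bounds are worst-case statements, and those for counterfactuals use accepted regions that are graphs. It would be useful to know which properties of trained models allow much smaller sets.

\appendix

\section{Proof of Theorem~\ref{thm:simplex}}\label{app:simplex}

Besides cellular approximation and the Hurewicz theorem \citep{hatcher}, we need one published result.

\begin{lemma}[{\citealp[Theorem~1]{tuffley03}; \citealp[Theorem~1]{tuffley04}}]\label{lem:tuffley}
For a finite connected graph $G$, the space $\exp_kG$ is $(k-2)$-connected, and $H_{k-1}(\exp_kG;\Z)$ is free abelian.
\end{lemma}

The homology statement is formulated there for graphs with one vertex. It applies to all finite connected graphs because $\exp_k$ preserves homotopy equivalences.

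\subsection{The Chain Complex and its Symmetry}\label{app:cells}

We use the cell structure of \citet{tuffley03}, written out for a finite graph $G$ with several vertices. Order and orient the edges, and identify each with $[0,1]$. Let $A$ be a set of vertices and let $n=(n_e)$ assign a non-negative integer to each edge. The sets that consist of $A$ and of $n_e$ interior points of each edge $e$ form an open cell of dimension $|n|=\sum_en_e$. We parametrize and orient it by the product of the simplices $\{0\le t_1\le\dots\le t_{n_e}\le1\}$. On the boundary of this product, points collide or reach vertices. This lowers the dimension and does not increase the number of points. The cells with $1\le|A|+|n|\le k$ therefore form a CW structure on $\exp_kG$. For the algebra below, we also admit the empty set as an isolated $0$-cell.

Introduce a variable $s_i$ for each vertex, with the relation $s_i^2=s_i$, and write the cell as $(\prod_{i\in A}s_i)\,e^n$. A $j$-chain is then a sum $\sum_{|n|=j}r_n(s)\,e^n$, where the coefficients $r_n$ are multilinear integer polynomials. For $j\ge1$,
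\begin{equation}\label{eq:degree}
 \text{a $j$-chain lies in $\exp_kG$ if and only if its non-zero coefficients have degree at most $k-j$.}
\end{equation}

Consider an edge $e$ from $a$ to $b$ that carries $m\ge1$ points. The facet $t_1=0$ has sign $-1$ and adds the vertex $a$. The facet $t_i=t_{i+1}$ has sign $(-1)^{i-1}$ and adds no vertex. The facet $t_m=1$ has sign $(-1)^{m-1}$ and adds the vertex $b$. Each leaves $m-1$ points inside the edge. Summing gives
\begin{equation}\label{eq:boundary}
 \partial(r\,e^n)=\sum_{e:\,n_e\ge1}\pm\,\beta_{e,n_e}\,r\,e^{n-1_e},
 \qquad
 \beta_{e,m}=\begin{cases}s_b-s_a&\text{if $m$ is odd,}\\1-s_a-s_b&\text{if $m$ is even.}\end{cases}
\end{equation}
Here $n-1_e$ has one point fewer on $e$, and the signs depend only on $n$ and $e$. In particular, $\partial$ commutes with multiplication by each $s_i$.

Define
\[
 \theta\big(r(s)\,e^n\big)=(-1)^{|n|}\,r(1-s)\,e^n,
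\]
where every $s_i$ is replaced by $1-s_i$. This substitution respects the relations $s_i^2=s_i$, and it negates both expressions for $\beta_{e,m}$. Hence $\theta\partial=\partial\theta$. Also, $\theta$ preserves the chains of every subgraph. We will use that $r(s)+r(1-s)$ is constant if $r$ has degree at most one.

\subsection{Lower Bound}

Let $\Delta=[0,\dots,d]$, and write $e_{il}$ for the edge from $i$ to $l>i$. Consider chain maps $h$ from the simplicial chains of $\Delta$ to the above complex for $G=\Delta^{(1)}$. Call $h$ \emph{admissible} if $h([i])=s_i$ for every vertex, and if $h(\sigma)$ only involves vertices and edges of $\sigma$ for every face $\sigma$.

For a $j$-chain $z$, take the coefficient of the cell $e_{01}e_{02}\cdots e_{0j}$, which has one point on each listed edge. Let $\lambda_j(z)$ be the value of this polynomial at $s=(1,0,\dots,0)$. For $j=0$ we simply evaluate $z$ at this point.

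\begin{lemma}\label{lem:degree}
The number $\lambda_d(h(\Delta))$ is the same for all admissible $h$, and it is $1$ or $-1$.
\end{lemma}

\begin{proof}
Let $\sigma_j=[0,\dots,j]$. We claim that $\lambda_{j-1}\circ\partial=\pm\lambda_j$ on the $j$-chains of $\sigma_j^{(1)}$. By \eqref{eq:boundary}, a term contributes to $\lambda_{j-1}\circ\partial$ only if it arises from $e_{01}\cdots e_{0,j-1}$ by adding a point on one edge. If this edge is $e_{0l}$ with $l<j$, the factor $\beta$ is $1-s_0-s_l$, which evaluates to $0$. If it is $e_{il}$ with $i\ge1$, the factor is $s_l-s_i$, which also evaluates to $0$. The remaining edge is $e_{0j}$, for which the factor evaluates to $-1$. This proves the claim.

For $j=1$ we get $\lambda_1(h(\sigma_1))=\pm\lambda_0(s_1-s_0)=\mp1$. For $j\ge2$, the only facet of $\sigma_j$ that contains all of $e_{01},\dots,e_{0,j-1}$ is $\sigma_{j-1}$. Therefore
\[
 \lambda_j(h(\sigma_j))=\pm\lambda_{j-1}(h(\partial\sigma_j))=\pm\lambda_{j-1}(h(\sigma_{j-1})).
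\]
None of the signs depends on $h$.
\end{proof}

Now let $F\colon\Delta\to\exp_k\Delta^{(1)}$ be face-preserving. We may assume that $F$ is cellular. Indeed, treat the faces $\sigma$ in order of increasing dimension, apply cellular approximation within $\exp_k\sigma^{(1)}$ relative to $\partial\sigma$, and extend the homotopy over each larger face $\sigma'$ within $\exp_k\sigma'^{(1)}$.

The induced chain map $h=F_\#$ is admissible. By Lemma~\ref{lem:degree} we have $h(\Delta)\ne0$, so $k\ge d$ by \eqref{eq:degree}. Suppose that $k=d$. Define $h'=h$ on vertices and $h'=-\theta h$ in positive dimensions. Since $-\theta(s_l-s_i)=s_l-s_i$, this is another admissible chain map. By \eqref{eq:degree}, $h(\Delta)$ has constant coefficients, so
\[
 h'(\Delta)=(-1)^{d+1}h(\Delta).
\]
Lemma~\ref{lem:degree} now forces $d$ to be odd. We conclude that $k\ge\kappa(d)$.

\subsection{Upper Bound}

We construct a cellular map $F$ by induction over the skeleta. For every simplex $\sigma$ of dimension $j\ge1$ we maintain
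\begin{equation}\label{eq:induct}
 F(\sigma)\subseteq\exp_{\kappa(j)}\sigma^{(1)}\qquad\text{and}\qquad\theta F_\#(\sigma)=-F_\#(\sigma).
\end{equation}
On vertices and edges, take $F(x)=\{x\}$. Now let $j\ge2$, write $G=\sigma^{(1)}$, and suppose that $F$ is defined on $\partial\sigma$. The cycle $z=F_\#(\partial\sigma)$ satisfies $\theta z=-z$.

\emph{Even $j$.} Here $\kappa(j)=j+1$. Let $Y$ be the $j$-skeleton of $\exp_{j+1}G$. By Lemma~\ref{lem:tuffley} it is $(j-1)$-connected, so $F$ extends to a map $\sigma\to Y$. Put $p=F_\#(\sigma)$ and $w=p+\theta p$. Then $\partial w=z+\theta z=0$. The coefficients of $p$ have degree at most one and $j$ is even, so $w$ has constant coefficients. For any vertex $i$ of $\sigma$, the chain $s_iw$ is therefore a cycle in $Y$, and
\[
 s_iw+\theta(s_iw)=s_iw+(1-s_i)w=w.
\]
By the Hurewicz theorem, $\pi_j(Y)\cong H_j(Y)$. Since $Y$ has no cells of dimension above $j$, this is the group of its $j$-cycles. We can thus modify $F$ in the interior of $\sigma$ by adding a sphere that represents $-s_iw$. The new chain $p-s_iw$ satisfies \eqref{eq:induct}.

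\emph{Odd $j\ge3$.} Here $\kappa(j)=\kappa(j-1)=j$, so $F$ maps $\partial\sigma$ into $\exp_jG$. Since $\exp_{j+1}G$ is $(j-1)$-connected, we have $z=\partial p$ for a $j$-chain $p$ with coefficients of degree at most one. As $j$ is odd, $p-\theta p$ has constant coefficients, so it lies in $\exp_jG$. Its boundary is $z-\theta z=2z$. Hence $2[z]=0$ in $H_{j-1}(\exp_jG)$. This group is free, so $[z]=0$.

The space $\exp_jG$ is $(j-2)$-connected and $j-1\ge2$. The Hurewicz theorem therefore shows that $F|_{\partial\sigma}$ is null-homotopic, and $F$ extends to a map $\sigma\to\exp_jG$. The extension is cellular because $\exp_jG$ has dimension $j$. Its chain has constant coefficients by \eqref{eq:degree}, and $j$ is odd, so \eqref{eq:induct} holds.

Since $\kappa$ is non-decreasing, this completes the proof. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\emph{Part (a).} For each $x\in N$, choose one direction in $D(x)$ and an open neighborhood of $x$ in $N$ on which it stays helpful. If all the sets $D(x)$ are connected, this is a coherent cover of width one. Apply Theorem~\ref{thm:char}, which is proved in Appendix~\ref{app:char}.

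\medskip
\emph{Preparation for (b) and (c).} Let $p_0,\dots,p_d$ be the unit vertices of a regular simplex $\Delta$ centered at the origin. Then $\ip{p_i}{p_j}=-1/d$ for $i\ne j$. The simplex contains the ball of radius $1/d$, so
\begin{equation}\label{eq:inradius}
 \max_i\ip x{p_i}\ge\|x\|/d.
\end{equation}
Let $\Gamma$ be the radial projection of $\Delta^{(1)}$ onto the unit sphere. It consists of the shortest arcs between the $p_i$. As a finite graph, $\Gamma$ is a retract of a neighborhood in $\R^d$. Choose $0<\beta<1$ so small that this retraction is defined on the closed $3\beta$-neighborhood of $\Gamma$ and moves its points by at most $1/(2d)$. Take
\[
 0<\varepsilon<\min\Big\{\frac\beta3,\frac1{16d}\Big\},\qquad\delta=1+3\varepsilon^3.
\]

\begin{lemma}\label{lem:obstruct}
Let $S\colon\Delta\to\exp_k\R^d$ be continuous. Suppose that every $v\in S(\xi)$ is a unit vector with $\dist(v,\Gamma)\le3\beta$ and $\|\varepsilon^2\xi+tv\|\ge1$ for some $0<t\le\delta$. Then $k\ge\kappa(d)$.
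\end{lemma}

\begin{proof}
For such $v$ and $t$ we have $t\ge1-\varepsilon^2\ge1/2$ and
\[
 2t\varepsilon^2\ip\xi v\ge1-\delta^2-\varepsilon^4\ge-8\varepsilon^3.
\]
Hence $\ip\xi v\ge-8\varepsilon>-1/(2d)$. Retract $v$ onto $\Gamma$, and then shrink it radially to a point $\zeta\in\Delta^{(1)}$. It follows that $\ip\xi\zeta>-1/d$. In barycentric coordinates,
\[
 \ip\xi\zeta=\Big(1+\frac1d\Big)\sum_i\xi_i\zeta_i-\frac1d,
\]
so $\sum_i\xi_i\zeta_i>0$. The point with barycentric coordinates $\xi_i\zeta_i/\sum_l\xi_l\zeta_l$ therefore depends continuously on $(\xi,v)$. It has at most two non-zero coordinates and lies in every face that contains $\xi$. Applying this construction to all $v\in S(\xi)$ gives a face-preserving map, and Theorem~\ref{thm:simplex} applies.
\end{proof}

\emph{Part (b).} Take $\Omega=\Gamma$. For $\|x\|<1$, convexity of the norm shows that $v\in\Gamma$ is helpful exactly when $\|x+\delta v\|>1$. So
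\[
 D(x)=\{v\in\Gamma\mid\ip xv>-s\},\qquad s=\frac{\delta^2-1+\|x\|^2}{2\delta}>0.
\]
The excluded directions lie in a spherical cap smaller than a hemisphere, which meets each arc in a connected set. Every helpful direction is therefore joined to a helpful vertex $p_j$ within its own arc.

Let $p_m$ attain the maximum in \eqref{eq:inradius}; it is helpful. We show that the whole arc from any other helpful vertex $p_j$ to $p_m$ is helpful. This is clear if $\ip x{p_j}\ge0$. Otherwise, write its points as $v=p_j\cos\phi+w\sin\phi$, where $0\le\phi<\pi$ and $w$ is the normalization of $p_m+p_j/d$. By \eqref{eq:inradius}, $\ip xw\ge0$, so $\ip xv\ge\ip x{p_j}>-s$.

Thus $N$ is the open unit ball and each $D(x)$ with $x\in N$ is connected. The lower bound follows by applying Lemma~\ref{lem:obstruct} to the normalized explanation at the users $\varepsilon^2\xi$.

\medskip
\emph{Part (c).} Let $\Omega$ be the whole sphere. Let $\psi\colon\R^d\to[0,1]$ be continuous, with $\psi(y)=0$ if $\dist(y,\Gamma)\le\beta$ and $\psi(y)=1$ if $\dist(y,\Gamma)\ge2\beta$. Set
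\[
 f(y)=\|y\|-1-3\varepsilon^2\psi(y).
\]
The perturbation is at most $3\varepsilon^2$, and $\varepsilon$ can be arbitrarily small.

For the lower bound, let $x=\varepsilon^2\xi$ with $\xi\in\Delta$. Suppose that $y=x+tv$ satisfies $f(y)\ge0$, where $\|v\|=1$ and $0<t\le\delta$. Then $1\le\|y\|\le\delta+\varepsilon^2<1+3\varepsilon^2$. This forces $\psi(y)<1$, so $\dist(y,\Gamma)<2\beta$. Also $|t-1|\le\varepsilon^2$, so $\|v-y\|\le2\varepsilon^2<\beta$. The cover below shows that these users lie in $N$, and hence Lemma~\ref{lem:obstruct} applies.

For the upper bound, we exhibit a coherent cover of width one. Assign the direction $p_i$ to $V_i$, and each unit vector $b$ to $W_b$, where
\[
 V_i=\{x\mid\|x\|<2\varepsilon,\ \ip x{p_i}>-\varepsilon^3\},\qquad
 W_b=\{x\mid f(x)<0,\ \|x\|>\varepsilon,\ \ip xb>3\varepsilon^2\}.
\]
These open sets have union $\{f<0\}$. We check three cases, allowing $i=j$ and $b=b'$.
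\begin{itemize}
\item Let $x\in V_i\cap V_j$. Points of the segment $[p_i,p_j]$ have norm at least $1/2$, so every $v$ on the corresponding arc has $\ip xv>-2\varepsilon^3$. Hence $\|x+\delta v\|\ge\delta+\ip xv>1$. Moreover, $x+\delta v$ is within $3\varepsilon<\beta$ of $v$, so $\psi$ vanishes there. The whole arc lies in $D(x)$.
\item Let $x\in W_b\cap W_{b'}$. The connected cap $\{v\in\Omega\mid\ip xv>3\varepsilon^2\}$ contains $b$ and $b'$. It lies in $D(x)$, because $\|x+\delta v\|>1+3\varepsilon^2$ on the cap.
\item Let $x\in V_i\cap W_b$. By \eqref{eq:inradius}, some $p_m$ has $\ip x{p_m}>\varepsilon/d>3\varepsilon^2$. Then $x\in V_m\cap W_{p_m}$, and the previous cases join $p_i$ to $p_m$ and $p_m$ to $b$.
\end{itemize}
So $N=\{f<0\}$ and the cover is coherent. Theorem~\ref{thm:char} gives an explanation of size at most $\kappa(d)$. \qed

\section{Proofs of Section~\ref{sec:char}}\label{app:char}

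\begin{proof}[Proof of Theorem~\ref{thm:char}]
By Remark~\ref{rem:scale}, we may work with unit vectors on $N$.

\emph{Part (a).} Let $S$ be robust and recourse sensitive, and fix $x_0\in N$. Cover $S(x_0)$ by finitely many path-connected open subsets $H_l$ of $\Omega$, each of which meets $S(x_0)$ and has its closure in $D(x_0)$. In particular, $S(x_0)$ meets finitely many components of $D(x_0)$. Let $B\subseteq S(x_0)$ contain one point from each of them. Join each $H_l$ to a point of $B$ by a path in $D(x_0)$.

For $x$ in a small open neighborhood $V\subseteq N$ of $x_0$, these paths and all the $H_l$ lie in $D(x)$, by \eqref{eq:tube}. By robustness, we may also assume that $S(x)$ lies in $\bigcup_lH_l$ and meets every $H_l$. Then $B$ and $S(x)$ meet the same components of $D(x)$ for all $x\in V$. As $x_0$ varies, the pairs $(V,B)$ form a coherent cover with the stated width.

\emph{Part (b).} We first replace the helpful directions by a graph, and then choose finite subsets of that graph.

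After refining, we may assume that the cover $\{V_i\}$ is locally finite in $N$. Choose an open cover $\{V_i'\}$ of $N$ such that the closure of $V_i'$ in $N$ lies in $V_i$. For $x\in N$, let $I(x)$ be the finite set of indices for which this closure contains $x$. For every two elements of $\bigcup_{i\in I(x)}B_i$ in the same component of $D(x)$, possibly equal, fix a path between them in $D(x)$. Choose an open neighborhood $O_x\subseteq N$ of $x$ on which all these paths stay helpful, and which meets $V_i'$ only for $i\in I(x)$.

Take a locally finite triangulation of $N$ so fine that, for each vertex, the union of the simplices containing it lies in some $O_x$. For each vertex $p$ choose $i(p)$ with $p\in V'_{i(p)}$, and put $B_p=B_{i(p)}$.

Define a graph $G$ and a continuous map $g\colon G\to\Omega$ as follows. The vertices of $G$ are the pairs $(p,b)$ with $b\in B_p$, and $g(p,b)=b$. For each edge $pp'$ of the triangulation, choose $x$ such that $O_x$ contains all simplices containing $pp'$. Then $i(p),i(p')\in I(x)$. Join $(p,b)$ to $(p',b')$ whenever $b$ and $b'$ lie in the same component of $D(x)$, and let $g$ follow the path fixed for them.

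Write $G_\sigma$ for the part of $G$ over the vertices and edges of a simplex $\sigma$. By coherence, for every edge $pp'$, each vertex over $p$ has a neighbor over $p'$, and conversely. This has two consequences:
\begin{enumerate}[label=(\roman*)]
\item $g(G_\sigma)\subseteq D(x)$ for all $x\in\sigma$;
\item every component of $G_\sigma$ contains a vertex over each vertex of $\sigma$.
\end{enumerate}
By (i), it suffices to find a continuous map $F$ on $N$, with non-empty finite values, such that $F(x)\subseteq G_\sigma$ for $x\in\sigma$. We can then take $S(x)=g(F(x))$.

If the width is one, $G$ is the one-skeleton of the triangulation, and Theorem~\ref{thm:simplex} provides $F$ with at most $\kappa(d)$ points.

In general, let $c_\sigma$ be the maximum of $|B_p|$ over the vertices of $\sigma$. Let $Y_\sigma$ be the space of subsets of $G_\sigma$ that have at most $d+c_\sigma$ points and meet every component. By (ii), $G_\sigma$ has at most $c_\sigma$ components, and $Y_{\sigma'}\subseteq Y_\sigma$ for every face $\sigma'$ of $\sigma$.

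We claim that $Y_\sigma$ is $(d-1)$-connected. Its homotopy type is unchanged if we replace the components of $G_\sigma$ by homotopy equivalent graphs $R_1,\dots,R_m$ with one vertex each. It is then the subcomplex of $\prod_l\exp_{d+c_\sigma}R_l$ consisting of the cells with at most $d+c_\sigma$ points in total. A cell of dimension $j$ has at most $j+m$ points, so this subcomplex contains the $d$-skeleton. The product is $(d-1)$-connected by Lemma~\ref{lem:tuffley}, and the claim follows.

Choose $F(p)\in Y_p$ at each vertex, and extend over the simplices in order of increasing dimension, mapping $\sigma$ into $Y_\sigma$. The claim makes each extension possible. The values are finite, and have at most $d+c$ points if the width is $c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decide}]
We use that first-order statements over the reals are decidable, that quantifiers can be eliminated effectively, and that the finitely many components of a semialgebraic set are computable \citep{basu}. In particular, $E=\{(x,v)\mid x\in N,\ v\in D(x)\}$ is a computable semialgebraic set.

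By the triviality theorem of \citet{hardt}, $N$ has a finite semialgebraic partition such that, over each piece, $E$ is semialgebraically homeomorphic to the product of the piece and one fiber, compatibly with the projection. The partition and the homeomorphisms can be defined with real algebraic coefficients. They can be found by exhaustive search, since their correctness is a first-order statement. Split the pieces into their components, and call the components of $E$ over the resulting pieces \emph{sheets}. By the product structure, the sheets over a piece correspond bijectively to the components of $D(x)$, for each $x$ in that piece. Let $c$ be the total number of sheets.

If an explanation exists, Theorem~\ref{thm:char} gives a coherent cover of width at most $c$. At each $x\in V_i$ it selects the sheets that contain $(x,b)$ for some $b\in B_i$. By coherence, the selection does not depend on $i$. The sheets are relatively open over their piece, so the selection is locally constant on the piece, and hence constant. There is therefore a collection $\mathcal W$ of sheets with the following property:
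\begin{quote}
Every point of $N$ has a surrounding ball in $N$ and directions $b_1,\dots,b_c$, not necessarily distinct, such that for all $x$ in the ball these directions lie in $D(x)$ and meet exactly the components given by $\mathcal W$.
\end{quote}
Conversely, this property provides a coherent cover. It is a first-order statement, so we can test it for each of the finitely many collections $\mathcal W$.
\end{proof}

\section{Proofs of Section~\ref{sec:cf}}\label{app:cf}

\begin{proof}[Proof of Theorem~\ref{thm:cf}]
\emph{Part (a).} Sufficiency follows from Theorem~\ref{thm:lip}(a), proved below. For necessity, let $Q$ be $L$-Lipschitz with a finite cost factor. Then $Q(y)=\{y\}$ on $U$. Divide the segment between $y,y'\in U$ into $n$ equal parts. Successively choosing nearest points in the values of $Q$ gives a sequence in $U$ from $y$ to $y'$ with $n$ steps of length at most $L\|y-y'\|/n$. The polygonal paths through these sequences are $L\|y-y'\|$-Lipschitz on $[0,1]$. By the Arzel\`a--Ascoli theorem, a subsequence converges to a path of length at most $L\|y-y'\|$. It lies in $U$ because $U$ is closed.

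\emph{Part (b).} Triangulate $\R^d\setminus U$ so that each simplex $\sigma$ has diameter at most $\min_\sigma\rho$. Map each vertex $p$ to a nearest point $g(p)\in U$. Extend $g$ over each edge $pp'$ by a path in $U$ of length at most $q\|g(p)-g(p')\|$. If $x\in\sigma$ and $p$ is a vertex of $\sigma$, then
\[
 \|g(p)-x\|\le\rho(x)+2\|p-x\|\le3\rho(x).
\]
So $g(\sigma^{(1)})$ is within $(3+6q)\rho(x)\le9q\rho(x)$ of $x$. With $F$ from Theorem~\ref{thm:simplex}, set $Q(x)=g(F(x))$ outside $U$ and $Q(x)=\{x\}$ on $U$. The cost bound gives continuity at the points of $U$.

\emph{Part (c).} Let $U$ be the grid of points with at most one non-integer coordinate. Points on grid edges that touch are joined with a detour factor of at most $\sqrt2$. Points on disjoint grid edges are at distance $r\ge1$, and are joined by a path of length at most $\sqrt d\,(r+2)+2$. So $U$ is quasiconvex. Also $\rho\le\sqrt d$.

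Let $Q$ be robust with cost factor $\alpha$ and size $k<\infty$. Take a regular $d$-simplex $\Delta$, and extend its barycentric coordinates affinely to $\R^d$. Choose $\Delta$ so large that these coordinates change by less than $1/(d+1)$ over a distance of $\alpha\sqrt d+1$. Send each integer point to a vertex of $\Delta$ for which its coordinate is largest, and hence at least $1/(d+1)$. Extend this linearly over grid edges to a map $\pi\colon U\to\Delta^{(1)}$.

If the $i$-th coordinate of $x\in\Delta$ is zero, then no endpoint of a grid edge meeting $Q(x)$ is sent to vertex $i$. So $x\mapsto\pi(Q(x))$ is face-preserving, and $k\ge\kappa(d)$ by Theorem~\ref{thm:simplex}.
\end{proof}

In the remaining proofs, $O(\cdot)$ hides only absolute constants.

\begin{lemma}\label{lem:cover}
For $1\le t\le d$ there is a set $A\subseteq\R^d$ such that every $x\in\R^d$ has at least one point of $A$ within distance $1+1/t$, and at most $m=O(d\log(2d)\,e^{3d/t})$ points of $A$ within distance $1+2/t$.
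\end{lemma}

\begin{proof}
The torus $\R^d/(10\Z)^d$ has a grid of $M\le(6d^{3/2})^d$ points that comes within $1/t$ of every point. Sample a Poisson process with mean $\mu=\log(3M)$ per unit ball. A given unit ball is empty with probability $e^{-\mu}$. A ball of radius $1+3/t\le4$ has mean $\mu'=\mu(1+3/t)^d\le\mu e^{3d/t}$. By Markov's inequality for the exponential moment, it contains more than $3\mu'$ points with probability at most $e^{(e-4)\mu'}\le e^{-\mu}$. Since $2Me^{-\mu}<1$, there is an outcome in which neither event occurs around any grid point. Extend this outcome periodically and apply the triangle inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lip}(a)]
We first define a sparse family of weights, and then turn the weights into a set.

Take $A$ and $m$ from Lemma~\ref{lem:cover}. Let $\chi\colon\R\to[0,1]$ be $2$-Lipschitz, equal to $1$ on $[1,2]$, and equal to $0$ outside $(1/2,4)$. For each index $i=(r,a)$, where $r$ is an integer power of two and $a\in rA$, put
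\[
 w_i(x)=\min\Big\{\chi\big(\rho(x)/r\big),\ \max\big\{0,\ t+2-t\|x-a\|/r\big\}\Big\}.
\]
This function is $(2t/r)$-Lipschitz. At each $x\notin U$, the largest weight is $1$. At most three scales $r$ contribute, so at most $3m$ weights are positive. Let $y_i\in U$ be a nearest point to $a$. If $w_i(x)>0$, then $\rho(x)/4<r<2\rho(x)$ and $\|x-a\|<3r$, so
\begin{equation}\label{eq:anchor}
 \|y_i-x\|\le\rho(x)+2\|x-a\|\le13\rho(x).
\end{equation}

For each ordered pair $(i,j)$, fix a constant-speed path $\gamma_{ij}\colon[0,1]\to U$ from $y_i$ to $y_j$ of length at most $q\|y_i-y_j\|$. Set $Q(x)=\{x\}$ on $U$. Outside $U$, set
\[
 Q(x)=\{z_{ij}(x)\mid w_i(x)\ge\tfrac12,\ j\text{ arbitrary}\},\qquad
 z_{ij}(x)=\gamma_{ij}\big(\min\{2w_i(x)-1,\ 2w_j(x)\}\big).
\]
If $w_j(x)=0$, then $z_{ij}(x)=y_i=z_{ii}(x)$. So only indices with positive weight are needed, and $|Q(x)|\le(3m)^2=O(d^3e^{6d/t})$. By \eqref{eq:anchor}, the cost factor is at most $13+26q\le39q$.

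It remains to show that each point of $Q(x)$ is within $O(qt)\|x-x'\|$ of $Q(x')$, for all $x$ and $x'$. If $\|x-x'\|\ge\rho(x)/2$, then $\rho(x)$ and $\rho(x')$ are at most $3\|x-x'\|$, and this follows from the cost factor.

Otherwise $\rho(x)/2<\rho(x')<3\rho(x)/2$. An index with positive weight at $x$ or $x'$ then has $r>\rho(x)/8$ and $\|y_i-x\|\le20\rho(x)$. So the paths between such indices have length at most $\ell=40q\rho(x)$, and every weight changes by at most $\omega=16t\|x-x'\|/\rho(x)$. Take $z_{ij}(x)\in Q(x)$ with $w_j(x)>0$.
\begin{itemize}
\item If $w_i(x')\ge1/2$, then $z_{ij}(x')\in Q(x')$ is within $2\ell\omega$ of $z_{ij}(x)$.
\item If $w_i(x')<1/2$, then $2w_i(x)-1\le2\omega$, so $z_{ij}(x)$ is within $2\ell\omega$ of $y_i$. Choose $h$ with $w_h(x')=1$. Since $2w_i(x')\ge1-2\omega$, the point $z_{hi}(x')=\gamma_{hi}(2w_i(x'))\in Q(x')$ is also within $2\ell\omega$ of $y_i$.
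\end{itemize}
In both cases the distance to $Q(x')$ is at most $4\ell\omega=O(qt)\|x-x'\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lip}(b)]
We construct a graph that is quasiconvex with an absolute constant, and then apply a volume argument.

\emph{The accepted region.} Let $n=\lfloor(d-1)/2\rfloor$ and write $\R^d=\R^n\times\R^{d-n}$. Let $A\subseteq\R^n$ be a maximal set with mutual distances at least $1$. Join two points of $A$ by an edge if their distance is at most $3$. Following the segment between $a,a'\in A$ in steps of at most one shows that they are joined by at most $\|a-a'\|+1$ edges.

Say that two edges conflict if they have endpoints within distance $7$. An edge that conflicts with a given edge at $a$ has both endpoints within distance $13$ of $a$. By comparing volumes, there are at most $27^n$ such points, and hence fewer than $729^n$ such edges. Put $\eta=1/729$. A maximal $\eta$-separated subset of the unit ball of $\R^n$ has at least $729^n$ points. Lifting it to a hemisphere gives equally many $\eta$-separated unit vectors in $\R^{n+1}\subseteq\R^{d-n}$. We can therefore greedily assign a unit vector $\nu_e$ to each edge, such that $\|\nu_e-\nu_{e'}\|\ge\eta$ for distinct conflicting edges.

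Let $U$ be the union, over all edges $e=ab$, of the polygonal paths
\[
 (a,0)\to(a,\nu_e)\to(b,\nu_e)\to(b,0).
\]
Each has length between $3$ and $5$. The union is locally finite, so $U$ is closed. It is the accepted region of $f=-\dist(\cdot,U)$.

\emph{Quasiconvexity.} Any $y,y'\in U$ are joined along these paths with total length at most $10+5(\|y-y'\|+7)$. This is $O(\|y-y'\|)$ if $\|y-y'\|\ge\eta/2$.

Suppose that $\|y-y'\|<\eta/2$. If both points lie on one path, they lie on the same segment or on adjacent perpendicular segments, and the detour factor is at most $\sqrt2$. If they lie on the paths of distinct edges $e$ and $e'$, these edges conflict. Write the second components of the points as $h\nu_e$ and $h'\nu_{e'}$, with $h,h'\in[0,1]$. Then
\[
 \|y-y'\|^2\ge(h-h')^2+hh'\eta^2\ge\frac{\eta^2}4(h+h')^2.
\]
So $h+h'\le2\|y-y'\|/\eta<1$. Both points therefore lie on first or last segments, above points of $A$ at distance less than $1$. These points of $A$ coincide, and $y$ and $y'$ are joined by a path of length $h+h'$.

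Thus $U$ is $q_0$-quasiconvex for an absolute constant $q_0$. Taking $y=y'$ in the last argument shows that distinct paths meet only at common endpoints.

\emph{The volume argument.} For $a\in A$, let $\phi_a\colon U\to[0,1]$ equal $1$ at $(a,0)$, decrease linearly to $0$ along each path that leaves this point, and vanish elsewhere. By the preceding length bounds, $\phi_a$ is $q_0$-Lipschitz. At each point of $U$, these functions sum to one and at most two are positive.

Let $Q$ be $L$-Lipschitz, with cost factor $\alpha$ and size $k<\infty$. For $x\in\R^n$ define
\[
 g_a(x)=\max_{y\in Q(x,0)}\phi_a(y),\qquad P_a=\{x\in\R^n\mid g_a(x)\ge1/2\}.
\]
The functions $g_a$ are $q_0L$-Lipschitz, and at most $2k$ of them are positive at any point. The closed sets $P_a$ cover $\R^n$. Since $\rho(x,0)\le1$, the inequality $g_a(x)>0$ implies $\|x-a\|\le\alpha+3\le4\alpha$.

Let $\mathbb B_r$ be the ball of radius $r$ around $0$ in $\R^n$, and take $r=1/(3q_0L)$. Then $g_a>0$ on $P_a+\mathbb B_r$, so these enlarged sets cover each point at most $2k$ times. The Brunn--Minkowski inequality states that $\operatorname{vol}(P+P')^{1/n}\ge\operatorname{vol}(P)^{1/n}+\operatorname{vol}(P')^{1/n}$ for non-empty compact sets. As $P_a$ lies in a ball of radius $4\alpha$, it gives
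\[
 \operatorname{vol}(P_a+\mathbb B_r)\ge\Big(1+\frac r{4\alpha}\Big)^n\operatorname{vol}(P_a).
\]
Sum over all $a$ with $\|a\|\le R+4\alpha$. The corresponding sets $P_a$ cover $\mathbb B_R$, and their enlargements lie in $\mathbb B_{R+8\alpha}$. Hence
\[
 2k\operatorname{vol}(\mathbb B_{R+8\alpha})\ge\Big(1+\frac1{12q_0\alpha L}\Big)^n\operatorname{vol}(\mathbb B_R).
\]
Letting $R\to\infty$ proves the bound for any $K\ge12q_0$.
\end{proof}

\end{document}
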